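\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amssymb,amsthm,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\hn}{\lfloor n/2\rfloor}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\intr}{int}

\begin{document}

\title{The complexity of Benson's algorithm on convex sets
approximable by truncations}
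\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benson's primal and dual algorithms approximate unbounded convex sets
in $\R^n$ by polyhedra. We determine, in every dimension, how they
compare with the best approximation of the same set. Suppose the set
is the sum of a compact set of radius $r$ and a fixed polyhedral cone,
and that $N$ halfspaces, respectively points, approximate it up to
$3\eps$. Then every run with tolerance $\eps$ stops after
$O(N^{\hn}(L/\log L)^{n-1})$ iterations, where $L\approx\log(r/\eps)$.
The farthest vertex rule attains this bound. In particular, its
competitive ratio in $\R^3$ has the exact order $(L/\log L)^2$. If all
vertices are treated simultaneously, both algorithms converge
linearly. Finally, the dual algorithm is finite precisely on the
approximately Motzkin-decomposable sets, whereas the primal algorithm
can fail to converge on them.
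\end{abstract}

\section{Introduction}\label{sec_1}

Let $B$ be the Euclidean unit ball and take the two sets
\[
C^1=B+\R^3_+,\qquad
C^2=\{y\in\R^3\mid y>0,\ y_1^{-1}+y_2^{-1}+y_3^{-1}\leq 1\}.
\]
Both have the recession cone $\R^3_+$ and both are limits of polyhedra
in the Hausdorff distance. The standard way to compute such polyhedra
is Benson's algorithm \cite{Ben98,LRU14}. It starts from a translate
of the cone and repeatedly cuts off a vertex that is more than $\eps$
away from the set. On $C^1$ this process ends for every $\eps>0$. On
$C^2$ the error never drops below $1$, see Example \ref{ex}. In the
terminology of D\"orfler and L\"ohne \cite{DL24}, the set $C^1$ is
M-decomposable, while $C^2$ is only approximately M-decomposable. This
leads to two questions about the algorithm and its dual variant, which
collects points instead of halfspaces.

\begin{enumerate}
\item On which sets do the algorithms stop?
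\item How much work do they need?
\end{enumerate}

The questions come from convex vector optimization, where the set is
the upper image of a problem with $n$ objectives. L\"ohne, Rudloff and
Ulus \cite{LRU14} show that both algorithms are correct if they stop.
Finiteness was first obtained by Ararat, Ulus and Umer \cite{AUU22},
for compact feasible sets and a modified method that works on a
compact part of the upper image. For that method the bound
$O(\eps^{-(n-1)/2})$ on the number of iterations is proved in
\cite{AUU24} for the Euclidean norm and in \cite{Als26a} for $\ell_p$
norms. These results build on Kamenev's theory for convex bodies, see
\cite{LBK04}, and so does the study of simultaneous cuts in
\cite{Als26b}. For the plane see also \cite{Rot92}.

The order $\eps^{-(n-1)/2}$ is that required by a ball. It does not
tell whether the algorithms are fast on a set that has a small
approximation. For linear problems solved exactly, output-sensitive
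bounds are given in \cite{BM15}. For approximation, the second
question should be put as follows.

\begin{enumerate}
\item[$2^*$.] How does the number of iterations compare with the size
of the best approximation of the same set?
\end{enumerate}

For $n=2$ the dual algorithm is the Chord algorithm. Daskalakis,
Diakonikolas and Yannakakis \cite{DDY16} prove that it loses a factor
of order $\log(1/\eps)/\log\log(1/\eps)$ in the worst case, and they
leave higher dimensions open. We are not aware of a result of this
kind for any $n\geq3$.

Our main result answers Question $2^*$ for all $n$. Let $r$ be the
radius of a compact component of the set, $L=\log(100+r/\eps)$, and
$N$ the size of a best approximation with error $3\eps$. For both
algorithms the largest possible number of iterations has the order
\[
N^{\hn}\left(\frac{L}{\log L}\right)^{n-1}.
\]
The upper bound holds for every rule of selecting vertices (Theorem
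\ref{thm_upper}). It is attained when a farthest vertex is always
selected (Theorem \ref{thm_lower}), a principle used, for instance, in
\cite{DLSW22,AUU24}. Concerning Question 1, we show that the class
introduced in \cite{DL24} is exactly the class on which the dual
algorithm is finite (Theorem \ref{thm_finite}). We also prove that the
error decays geometrically if all vertices are cut off at once
(Theorem \ref{thm_rounds}). For three objectives this leads to a
method whose total number of scalar subproblems is within a factor
$O(L^4)$ of the size of a best approximation. Section \ref{sec_2}
fixes the notation and states the algorithms. The results are proved
in Section \ref{sec_3}.

\section{Preliminaries}\label{sec_2}

We use the notation of \cite{Roc70}. In particular, $0^+C$ and
$\sigma_C$ are the recession cone and the support function of a
nonempty closed convex set $C$, $K^\circ$ is the polar of a cone $K$,
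and $f^*$ is the conjugate of a function $f$. We write
$s_+=\max\{s,0\}$. The \emph{truncation} of $C$ of radius $r$ is
$C_r=(C\cap rB)+0^+C$. The set $C$ is \emph{M-decomposable} if $C=C_r$
for some $r$. It is \emph{approximately M-decomposable} if for each
$\eps>0$ there is an $r$ with $C\subseteq C_r+\eps B$, and
\emph{hyperbolic} if $C\subseteq rB+0^+C$ for some $r$. By
\cite[Theorem 3.10]{DL24}, $C$ is approximately M-decomposable exactly
when $\dom\sigma_C$ is closed and $\sigma_C$ is continuous on it. If
$0^+C$ is polyhedral, this is equivalent to hyperbolicity
\cite[Corollary 3.14]{DL24}.

Throughout, $n=m+1\geq2$, $K\subseteq\R^n$ is a pointed polyhedral
cone, $e\in\intr K$ is a unit vector, and $C$ is a nonempty closed
convex set with $0^+C=K$. The letter $c$ stands for positive constants
that depend only on $K$ and $e$ and may change from line to line. We
choose orthonormal coordinates in which $e$ is the last unit vector.
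Then $C=\epi\varphi$ for a convex function
$\varphi\colon\R^m\to\R$, the set
\[
W=\{w\in\R^m\mid (w,-1)\in K^\circ\}
\]
is an $m$-dimensional polytope, and $\varphi^*(w)=\sigma_C(w,-1)$ is
infinite outside $W$. Thus $C$ is approximately M-decomposable if and
only if $\varphi^*$ is finite and continuous on $W$. If $C=C_r$, then
$\varphi^*$ is $r$-Lipschitz on $W$ and $|\varphi^*|\leq cr$ there.

The two algorithms of \cite{LRU14} apply one scheme to a convex
function $h$ on a polyhedron $D$. A \emph{cut at} $v\in D$ is an
affine function $\ell$ with $\ell\leq h$ on $D$ and $\ell(v)=h(v)$. If
its gradient is $u$, then $\ell(x)=u\T x-h^*(u)$.

\begin{itemize}
\item The \emph{primal algorithm} uses $(h,D)=(\varphi,\R^m)$. A cut
is a supporting halfspace of $C$, found by moving in the direction $e$
until $C$ is reached. The initial function $g$ is the maximum of
$w\T x-\varphi^*(w)$ over the vertices $w$ of $W$.
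\item The \emph{dual algorithm} uses $(h,D)=(\varphi^*,W)$. A cut at
$v$ has the form $w\mapsto(w,-1)\T y$, where $y$ solves the
\emph{weighted sum problem} of maximizing $(v,-1)\T y$ over $C$. The
initial function $g$ is a cut at a prescribed point of $W$. If
$C=C_r$, we require $y\in rB$.
\end{itemize}
The last requirement holds automatically in vector optimization when
the image of the feasible set lies in $rB$.

A \emph{vertex of} $g$ is a point $v$ such that $(v,g(v))$ is a vertex
of the epigraph of $g$ over $D$. Its \emph{gap} is $h(v)-g(v)$. Given
$\eps>0$, an \emph{iteration} selects a vertex with gap greater than
$\eps$, computes a cut $\ell$ there, and replaces $g$ by
$\max\{g,\ell\}$. The algorithm stops if there is no such vertex. The
\emph{farthest vertex rule} selects a vertex with the largest gap.

The epigraphs of $g$ and $h$ over $D$ have the same recession cone,
and $(x,t)\mapsto h(x)-t$ is convex. Hence the \emph{error}
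$\sup_D(h-g)$ is attained at a vertex of $g$. Up to a factor $c$ it is
the Hausdorff distance between $C$ and the polyhedron defined by the
halfspaces, or by the points and $K$, cf.\ \cite[Proposition
3.6]{DL24}.

A \emph{flag} of a polytope is a maximal chain of faces. Among
$n$-polytopes with $k$ vertices the cyclic polytope has the most flags
\cite{BE00}. It is simplicial, and the number of its facets has the
order $k^{\hn}$ \cite{Zie95}. By polarity, an $n$-polytope with $k$
vertices or with $k$ facets has $O(k^{\hn})$ flags.

\section{Complexity of the algorithms}\label{sec_3}

We begin with the quantity against which the algorithms are measured.
Both of the following definitions refer to the pair $(h,D)$ of the
algorithm under consideration.

\begin{definition}
For $\delta>0$, let $N_C(\delta)$ be the least number of affine
functions whose maximum $g$ satisfies $g\leq h\leq g+\delta$ on $D$.
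\end{definition}

This is the least number of halfspaces in the primal case, and of
points in the dual case, with which any method can achieve the error
$\delta$.

\begin{definition}
Cuts $\ell_1,\dots,\ell_k$ at points $v_1,\dots,v_k\in D$ form an
\emph{$\eps$-sequence} if $h(v_j)-\ell_i(v_j)>\eps$ whenever $i<j$.
\end{definition}

The cuts made in the first $k$ iterations of any run form an
$\eps$-sequence. This is all we use about a run in the upper bound.
The next result gives the primal and the dual case a common form.

\begin{proposition}\label{prop_sep}
Let $C=C_r$. The indices of an $\eps$-sequence can be split into at
most $c$ groups with the following property. There are $w_i\in W$ and
$y_i=(x_i,t_i)\in C\cap rB$ with $(w_i,-1)\T y_i=\varphi^*(w_i)$ such
that
\begin{equation}\label{eq_sep}
(x_i-x_j)\T(w_i-w_j)>\eps
\end{equation}
for distinct $i$, $j$ of the same group.
\end{proposition}

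\begin{proof}
Let $u_i$ be the gradient of $\ell_i$. For $i<j$ we add
$h(v_j)-\ell_i(v_j)>\eps$ and $h(v_i)-\ell_j(v_i)\geq0$ and obtain
$(u_i-u_j)\T(v_i-v_j)>\eps$. In the dual case this is the assertion,
with $w_i=v_i$ and $x_i=u_i$.

In the primal case put $w_i=u_i$ and write
$(v_i,\varphi(v_i))=y_i+k_i$ with $y_i\in C\cap rB$ and $k_i\in K$.
The left-hand side maximizes $(w_i,-1)\T y$ over $C$. Hence so does
$y_i$, and the affine function $w\mapsto(w,-1)\T k_i$ vanishes at
$w_i$. Being nonpositive on $W$, it vanishes on the smallest face of
$W$ containing $w_i$. Group the indices by this face. Within a group
one has $(v_i-x_i)\T(w_i-w_j)=0$, which gives \eqref{eq_sep}.
\end{proof}

A good approximation of $C$ splits $W$ into few simplices on which
$\varphi^*$ is almost affine.

\begin{lemma}\label{lem_cover}
Let $N=N_C(\delta)$ be finite. Then $W$ is a union of at most
$cN^{\hn}$ simplices of dimension $m$, on each of which
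$a\leq\varphi^*\leq a+\delta$ for some affine function $a$.
\end{lemma}

\begin{proof}
Let $g$ be as in the definition of $N$. Put $\tilde g=g$ in the dual
case and $\tilde g=g^*-\delta$ in the primal case. Then
$\tilde g\leq\varphi^*\leq\tilde g+\delta$ on $W$. The $n$-polytope
\[
\{(w,t)\mid w\in W,\ \tilde g(w)\leq t\leq 1+\max\nolimits_W\tilde g\}
\]
has at most $N+c$ facets in the dual case. In the primal case
$\dom g^*=W$, and $\epi g^*$ is the sum of $\R_+e$ and the convex hull
of $N$ points, so the polytope has at most $N+c$ vertices. In both
cases it has at most $cN^{\hn}$ flags. Project the barycentric
subdivisions of its lower facets onto $W$.
\end{proof}

A closed convex function that is bounded on a simplex describes a
hyperbolic set with a simplicial recession cone. It remains to count
cuts for such sets. The dyadic boxes used for this are familiar from
cap coverings of polytopes \cite{BL88} and from approximate Pareto
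sets \cite{PY00}.

\begin{lemma}\label{lem_simplex}
Let $\Delta\subseteq\R^m$ be an $m$-simplex, $f\colon\Delta\to[0,3]$
and $R\geq100$. For $i$ in a finite set $I$, let $w_i\in\Delta$ and
let $\ell_i$ be affine with $-R\leq\ell_i\leq f$ on $\Delta$ and
$\ell_i(w_i)\geq f(w_i)-1$. Assume
\[
(\nabla\ell_i-\nabla\ell_j)\T(w_i-w_j)>\tfrac12\qquad(i\neq j).
\]
Then $|I|\leq c(\log R)^m$. If $\ell_i(w_i)=f(w_i)$ for all $i$, then
$|I|\leq c(\log R/\log\log R)^m$.
\end{lemma}

\begin{proof}
The assumptions are invariant under affine changes of coordinates.
After splitting $I$ into $n$ groups, we may assume that $\Delta$ is
the convex hull of $0$ and the unit vectors, and that the vertex $0$
has barycentric weight at least $1/n$ in every $w_i$. From
$\ell_i(w_i)\geq-1$ and $\ell_i\leq3$ we get $\ell_i(0)\geq-4n$. So
all partial derivatives of $\ell_i$ lie in $[-R-3,4n+3]$. Subtract
$4n+3$ times the sum of the coordinates from $f$ and from every
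$\ell_i$. Then $|f|\leq c$ and
\[
\ell_i(w)=\ell_i(0)-q_i\T w,\qquad q_i\in[0,R+4n+6]^m,\qquad
q_i\T w_i\leq c.
\]
Put $f_i=f(w_i)$.

Let $J$ be the least integer with $2^{-J}m(R+4n+6)\leq1/R$. Then
$J\leq c\log R$. Split the indices into $2^m$ groups according to
which coordinates of $w_i$ exceed $2^{-J}$. Fix a group and delete the
other coordinates from all $w_i$ and $q_i$. This preserves
$q_i\T w_i\leq c$ and changes each of the scalar products below by at
most $1/R$. Therefore
\begin{equation}\label{eq_s1}
(q_i-q_j)\T(w_j-w_i)>\tfrac14\qquad(i\neq j),
\end{equation}
and under the additional assumption of the lemma also
\begin{equation}\label{eq_s2}
f_j\geq f_i+q_i\T(w_i-w_j)-1/R.
\end{equation}
If no coordinate is left, the group has at most one element. So let
$d\geq1$ coordinates be left.

Every $w_i$ lies in one of the boxes
$\prod_k(2^{-\nu_k-1},2^{-\nu_k}]$, $\nu\in\{0,\dots,J-1\}^d$. Within
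one box, multiply the $k$th coordinate of $w_i$ by $2^{\nu_k}$ and
that of $q_i$ by $2^{-\nu_k}$. The rescaled vectors $q_i$ lie in
$[0,c]^d$, and by \eqref{eq_s1} their mutual $\ell_1$ distances exceed
$1/4$. Hence each box accounts for at most $c$ indices. This proves
the first bound.

For the second bound put $\rho=\sqrt{\log R}$, and call $i$
\emph{flat} if $q_i\T w_i\leq1/(8\rho)$. If $i$ and $j$ are flat,
$w_i\leq\rho w_j$ and $w_j\leq\rho w_i$, then the left-hand side of
\eqref{eq_s1} is at most $q_i\T w_j+q_j\T w_i\leq1/4$. Thus $i=j$.
Using boxes with ratio $\rho$ in place of $2$, we see that there are
at most $(1+J/\log_2\rho)^m$ flat indices. This is of the required
order.

If $i$ is not flat and $w_j\leq w_i/2$, then \eqref{eq_s2} and
$R\geq32\rho$ give
\[
f_j\geq f_i+\frac1{16\rho}-\frac1R\geq f_i+\frac1{32\rho}.
\]
Call two dyadic boxes equivalent if their labels $\nu$ differ by an
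integer multiple of $(2,\dots,2)$. There are at most $2dJ^{d-1}$
classes. Points $w_i$, $w_j$ in distinct equivalent boxes satisfy
$w_j\leq w_i/2$ or $w_i\leq w_j/2$. Since $|f|\leq c$, at most $c\rho$
boxes of each class contain a point whose index is not flat. The
number of such indices is therefore at most
$c\rho J^{m-1}\leq c(\log R)^{m-1/2}$, which is again within the
required bound.
\end{proof}

We can now prove the first half of the main result. From here on,
\[
L=\log(100+r/\eps).
\]

\begin{theorem}\label{thm_upper}
Let $C=C_r$ and $\eps>0$. In the primal and in the dual case, every
$\eps$-sequence has length at most
\[
c\,\min\left\{N_C(3\eps)^{\hn}\left(\frac L{\log L}\right)^{n-1},\
\left(1+\frac r\eps\right)^{(n-1)/2}\right\}.
\]
In particular, both algorithms stop after at most this many
iterations, however the vertices and cuts are selected.
\end{theorem}

\begin{proof}
It suffices to bound the size of one group in Proposition
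\ref{prop_sep}. By \eqref{eq_sep} and the inequality
$\norm{a+b}^2\geq4a\T b$, the points $w_i+x_i/r$ have mutual distances
greater than $2\sqrt{\eps/r}$. Their norms are at most $c$. This gives
the second bound.

For the first bound apply Lemma \ref{lem_cover} with $\delta=3\eps$.
Let $\Delta$ be one of the simplices and $a$ its affine function. For
the indices with $w_i\in\Delta$, the functions
\[
f=\frac{\varphi^*-a}\eps,\qquad
w\mapsto\frac{(w,-1)\T y_i-a(w)}\eps
\]
satisfy all assumptions of Lemma \ref{lem_simplex} with
$R=100+cr/\eps$, because $a\leq\varphi^*\leq cr$ and
$(w,-1)\T y_i\geq-cr$ on $\Delta$. Hence $\Delta$ accounts for at most
$c(L/\log L)^m$ indices. Summation over the simplices completes the
proof.
\end{proof}

The packing argument behind the second bound goes back to Dudley
\cite{Dud74}. Proposition \ref{prop_sep} makes it available although
the vertices of the primal algorithm are not confined to a bounded
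set.

\begin{remark}
The theorem also covers the norm minimizing variant of \cite{AUU22},
for any norm $|\cdot|$ and without restriction to a compact part of
$C$. There a vertex $z_j$ of the outer polyhedron has a nearest point
$y_j\in C$ with $|z_j-y_j|>\eps$. It is cut off by a halfspace that
supports $C$ at $y_j$ and whose outer normal satisfies $|d_j|_*=1$ and
$d_j\T(z_j-y_j)=|z_j-y_j|$. If $i<j$ and $|d_i-d_j|_*\leq1/2$, then
\[
d_i\T(y_i-y_j)\geq d_i\T(z_j-y_j)>\eps/2.
\]
So a run splits into at most $c$ primal $(\eps/c)$-sequences, where
$c$ now depends on the norm as well.
\end{remark}

The second half of the main result says that the first bound in
Theorem \ref{thm_upper} is sharp in both of its factors
simultaneously.

\begin{theorem}\label{thm_lower}
Consider either algorithm. For every sufficiently large $N$ there is
$r>0$ such that the following holds for all sufficiently small
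$\eps>0$. There is a set $C=C_r$ with
\[
N_C(3\eps)\leq N,\qquad N_C(\eps)\leq cN^{\hn},
\]
on which some run with the farthest vertex rule takes at least
$c^{-1}N^{\hn}(L/\log L)^{n-1}$ iterations.
\end{theorem}

\begin{proof}
We perturb a polyhedral function by a small logarithmic barrier near
each of its vertices.

\emph{The polyhedral function.} For large $k$ there are $k$ affine
functions on $\R^m$ whose maximum has at least $k^{\hn}/c$ vertices,
at each of which exactly $n$ of the functions are active. They are
obtained from the polar of a cyclic polytope with $k+1$ vertices by a
projective map that turns all facets but one into lower facets, as for
a Schlegel diagram \cite{Zie95}. In the dual case we change variables
so that these vertices lie in $\intr W$ and differ from the starting
point. In the primal case we scale the functions and add a common
linear function so that all gradients lie in $\intr W$. We then add
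one function with gradient $w$ for each vertex $w$ of $W$, low enough
to be inactive at the vertices considered.

In this way we obtain $\bar g=\max\{a_1,\dots,a_N\}$ and a set
$V\subseteq\intr D$ of its vertices with
$N^{\hn}/c\leq|V|\leq cN^{\hn}$. At $v\in V$ the set $J(v)$ of active
indices has $n$ elements. Any $n$ of the $a_j$ with affinely
independent gradients agree at exactly one point. After a small
generic change of the constant terms, different index sets give
different points.

\emph{The perturbation.} From now on $\eps$ is small in terms of
$\bar g$. Put $\tau=\eps^{1/2}$, $\beta=\eps^{3/4}$,
$\Lambda=\log(1/\tau)$ and
\[
\chi(s)=\frac1n\Bigl(2\eps-\frac\eps\Lambda\log(s+\tau)-\beta s\Bigr),
\qquad s\geq0.
\]
This function is convex, $-1/n\leq\chi'<0$, and
$\chi(s)\leq(3\eps-\beta s)/n$. For $v\in V$ let
$g_v=\max_{j\in J(v)}a_j$ and $s_j=g_v-a_j$ for $j\in J(v)$, and let
$q_v$ be the mean of these $n$ functions $s_j$. The function
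\[
H_v(x,t)=t+\sum_{j\in J(v)}\chi(t-a_j(x))
\]
is convex on $\epi g_v$ and nondecreasing in $t$. Hence
$h_v(x)=H_v(x,g_v(x))$ is convex on $\R^m$. Define
\[
h=\max\bigl\{\bar g,\ \max\nolimits_{v\in V}h_v\bigr\}.
\]
Since $h_v\leq g_v+3\eps-\beta q_v$, we have
$\bar g\leq h\leq\bar g+3\eps$, and $h_v<\bar g$ outside the set
$U_v=\{q_v\leq3\eps^{1/4}\}$. These sets shrink to the points $v$ as
$\eps\to0$. So we may assume that they are disjoint, lie in $\intr D$,
avoid the starting point in the dual case, and that $\bar g=g_v$ and
$s_j+\tau\leq1$ on $U_v$.

In the primal case let $C=\epi h$. Its recession cone is $K$. As
$h=\bar g$ outside the sets $U_v$, its extreme points are bounded
uniformly in $\eps$. Moreover, the initial function of the algorithm
is the maximum of those $a_j$ whose gradients are vertices of $W$,
because each of them agrees with $h$ on an unbounded set. In the dual
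case define $C$ by $\varphi^*=h$ on $W$. Here the values of $h$ on $W$
and its Lipschitz constant are bounded uniformly in $\eps$. In both
cases $C=C_r$ with $r$ independent of $\eps$, and $N_C(3\eps)\leq N$.

The function $g_v+2\eps-\beta q_v$ is a maximum of $n$ affine
functions. It lies between $h_v-\eps$ and $h_v$ on $U_v$, and below
$\bar g$ elsewhere. Thus $N_C(\eps)\leq N+n|V|\leq cN^{\hn}$.

\emph{The first iterations.} We show that the run can be made to reach
$g=\bar g$. Initially $g$ is, or can be chosen as, the maximum of some
of the $a_j$. Assume that the current $g$ is of this form and that
$g\neq\bar g$ on $D$. There are only finitely many such functions. For
small $\eps$, therefore, the error exceeds $3\eps$, and $U_v$ contains
no vertex of $g$ except possibly $v$. If $v\in V$ is a vertex of $g$,
then $g(v)=\bar g(v)$ by genericity, so its gap is at most $3\eps$.
Hence a farthest vertex lies outside all $U_v$, and one of the $a_j$
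is a cut there. We select this cut. After finitely many iterations we
have $g=\bar g$.

\emph{The remaining iterations.} Let $\rho=\Lambda^{2n+3}$. For
$v\in V$ fix $j_0\in J(v)$. The functions $s_j$, $j\neq j_0$, map
$\{s_{j_0}=0\}$ bijectively onto $\R^m_+$. A point $y$ of this set is
called a \emph{test point} if each $s_j(y)+\tau$ is at most
$\eps^{1/3}$ and belongs to $\{\tau,\tau\rho,\tau\rho^2,\dots\}$. Test
points lie in $U_v$. Their total number is at least
\begin{equation}\label{eq_test}
|V|\left(\frac\Lambda{3\log\rho}\right)^m\geq
c^{-1}N^{\hn}\left(\frac L{\log L}\right)^m.
\end{equation}
Each of them satisfies $h(y)-\bar g(y)\geq2\eps-\eps^{13/12}>\eps$. So
the algorithm cannot stop before $g>\bar g$ at every test point. It
remains to show that one iteration achieves this for at most one new
test point.

Let $\ell$ be a cut at a farthest vertex $x$ of the current function
$g\geq\bar g$, and let $y\in U_v$ be a test point with
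$g(y)=\bar g(y)<\ell(y)$. By the selection rule,
\begin{equation}\label{eq_greedy}
h(x)-\bar g(x)\geq h(x)-g(x)\geq h(y)-\bar g(y)>0.
\end{equation}
Hence $x\in U_{v'}$ and $h=h_{v'}$ near $x$ for some $v'\in V$. It
follows that $\ell\leq h_{v'}$ everywhere, and $\ell(y)>\bar g(y)$
forces $v'=v$. Put $z_j=(s_j(y)+\tau)/(s_j(x)+\tau)$ for $j\in J(v)$.
Inequality \eqref{eq_greedy} says that
$\sum_j\chi(s_j(x))\geq\sum_j\chi(s_j(y))$, whence
\begin{equation}\label{eq_prod}
\sum_j\log z_j\geq-\frac{\Lambda\beta}\eps\sum_js_j(y)\geq-1.
\end{equation}
On the segment from $(x,g_v(x))$ to $(y,g_v(y))$ one has
$H_v(x',t)\geq h_v(x')\geq\ell(x')$, with equality at the first
endpoint. Comparing derivatives there gives
\[
\ell(y)\leq h(x)+g_v(y)-g_v(x)
+\sum_j\chi'(s_j(x))\bigl(s_j(y)-s_j(x)\bigr).
\]
Consequently,
\[
3\eps>h(y)-\ell(y)\geq\frac\eps{n\Lambda}\sum_j(z_j-1-\log z_j).
\]
All terms of the sum are nonnegative, so $z_j\leq\Lambda^2$ for small
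$\eps$. Now \eqref{eq_prod} yields $z_j\geq\Lambda^{-2n}$. Thus $x$
determines $v$, and it confines each $s_j(y)+\tau$ to an interval whose
endpoints have the ratio $\Lambda^{2n+2}<\rho$. So $x$ determines $y$,
and \eqref{eq_test} is a lower bound for the number of iterations.
\end{proof}

Since $N_C(3\eps)\leq N_C(\eps)$, the two theorems give the competitive
ratio for three objectives. For $n=2$ they give the order $L/\log L$
known from \cite{DDY16}.

\begin{corollary}
Let $n=3$ and $C=C_r$. Every run of either algorithm takes at most
$c(L/\log L)^2N_C(\eps)$ iterations. For the farthest vertex rule the
order of the factor $(L/\log L)^2$ cannot be improved.
\end{corollary}

We turn to Question 1. If $C$ is not M-decomposable, a weighted sum
problem need not have a solution, so we have to allow inexact ones.
The \emph{inexact dual algorithm} starts from any point of $C$. At a
vertex $v$ of $g$ it computes $y\in C$ such that $\ell(w)=(w,-1)\T y$
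satisfies $\ell(v)\geq\varphi^*(v)-\eps/4$. It adds $\ell$ if
$\ell(v)>g(v)+3\eps/4$, and it stops if this happens at no vertex. The
error is then at most $\eps$.

\begin{theorem}\label{thm_finite}
The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $C$ is approximately M-decomposable,
\item for every $\eps>0$ the inexact dual algorithm is well defined
and each of its runs stops.
\end{enumerate}
If $C\subseteq C_r-(\eps/4)e$ and admissible points $y$ of least norm
are used, the number of iterations is at most
$cN_C(3\eps)^{\hn}L^{n-1}$.
\end{theorem}

\begin{proof}
If a run stops and its points lie in $rB$, then
$\varphi^*\leq g+\eps$ on $W$ implies $C\subseteq C_r-\eps e$. So (ii)
implies (i).

Assume (i). Then $h=\varphi^*$ is finite and continuous on $W$, and
the algorithm is well defined. Suppose a run adds infinitely many
functions $\ell_i$ at vertices $v_i$. Passing to a subsequence, we may
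assume $v_i\to\bar v$. As $W$ is a polytope, $2v_i-\bar v\in W$ for
large $i$. Hence
\[
\ell_i(\bar v)=2\ell_i(v_i)-\ell_i(2v_i-\bar v)
\geq2h(v_i)-\frac\eps2-h(2v_i-\bar v)\longrightarrow
h(\bar v)-\frac\eps2.
\]
Fix $i$ with $\ell_i(\bar v)>h(\bar v)-3\eps/4$. For large $j$ we get
$\ell_j(v_j)\leq h(v_j)<\ell_i(v_j)+3\eps/4$, so $\ell_j$ would not
have been added. This proves (ii).

Under the additional assumptions every $y$ lies in $rB$, and
$\varphi^*\leq cr+\eps$ on $W$. For $i<j$ one has
$\ell_j(v_j)-\ell_i(v_j)>3\eps/4$ and
$\ell_i(v_i)-\ell_j(v_i)\geq-\eps/4$. The sum of these inequalities is
$(\nabla\ell_i-\nabla\ell_j)\T(v_i-v_j)>\eps/2$. Now argue as in
Theorem \ref{thm_upper}, using the first bound of Lemma
\ref{lem_simplex}.
\end{proof}

So the truncation radius need not be known in advance, and only its
logarithm enters the bound. The primal algorithm behaves differently.

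\begin{example}\label{ex}
Take the set $C^2$ from Section \ref{sec_1} in its original
coordinates, with $K=\R^3_+$ and $e=(1,1,1)/\sqrt3$. It is hyperbolic
and hence approximately M-decomposable. The initial polyhedron is
$(1,1,1)+K$. At a boundary point $y$ the only outer normal direction
is $-(y_1^{-2},y_2^{-2},y_3^{-2})$. After finitely many cuts,
therefore, the polyhedron still contains $(1,1,s)$ for large $s$. But
$(1,1,s)+te\in C^2$ requires $t>\sqrt3$. Thus no run stops if
$\eps\leq\sqrt3$.
\end{example}

\begin{remark}
Truncation removes this obstacle. If $C\subseteq C_r-\eps e$, then
$N_{C_r}(3\eps)\leq N_C(2\eps)$. Applied to $C_r$, either algorithm
yields an approximation of $C$ up to $2\eps$ within
$cN_C(2\eps)^{\hn}(L/\log L)^{n-1}$ iterations.
\end{remark}

The subproblems at different vertices are independent and can be
solved in parallel. A \emph{round} adds a cut at every vertex of $g$
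whose gap exceeds $\eps$. To bound the number of rounds we measure how
strongly a vertex violates all supporting halfspaces on average. The
next lemma shows that this quantity contracts. Integrals and volumes
$|\cdot|$ refer to the Lebesgue measure of the affine hull of $S$,
which is the counting measure if $S$ is a point.

\begin{lemma}\label{lem_contr}
There is $\theta\in(0,1)$, depending only on $m$, with the following
property. Let $S\subseteq\R^m$ be nonempty, compact and convex, and
let $p\geq2$. Let $a,a_1,\dots,a_k$ be continuous concave functions on
$S$ that differ by affine functions, and assume
$a\leq\sum_i\lambda_ia_i$, where $\lambda_i\geq0$ and
$\sum_i\lambda_i=1$. Put $\theta_i=\theta$ if some $u\in S$ satisfies
$a_i(u)\geq\frac12\max_Sa_i$ and $a(u)\leq0$, and put $\theta_i=1$
otherwise. Then
\[
\int_Sa_+^p\leq\sum_i\lambda_i\theta_i\int_S(a_i)_+^p.
\]
\end{lemma}

\begin{proof}
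Let $\psi(s)=s_+^p$ and
$E(s,t)=\psi(s)-\psi(t)-\psi'(t)(s-t)\geq0$. Since $\psi'\geq0$,
\[
\sum_i\lambda_iE(a_i,a)\leq\sum_i\lambda_i\psi(a_i)-\psi(a).
\]
So it suffices to show $\int_S\psi(a_i)\leq c\int_SE(a_i,a)$, with $c$
depending only on $m$, whenever a point $u$ as in the statement
exists. This is trivial if $\max_Sa_i\leq0$. Otherwise we scale so
that $\max_Sa_i=a_i(u_0)=1$.

Let $S'=\{a_i\geq1-1/p\}$. By concavity,
$\{a_i\geq1-j/p\}\subseteq u_0+j(S'-u_0)$ for $j\geq1$. Hence
\[
\int_S\psi(a_i)\leq|S'|\sum_{j\geq1}j^m\exp(1-j)\leq c|S'|.
\]
The affine function $\alpha=a_i-a$ satisfies $\alpha(u)\geq1/2$. The
point $u_1=u_0+(u-u_0)/p$ lies in $S'$, and
$\alpha(u)=p\alpha(u_1)-(p-1)\alpha(u_0)$. Therefore
$\max_{S'}|\alpha|\geq1/(4p)$. If this maximum is attained at
$\bar u$, then $|\alpha|\geq1/(8p)$ on $\bar u+(S'-\bar u)/4$. This
subset of $S'$ has volume at least $4^{-m}|S'|$. On it, Taylor's
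formula $E(s,t)=\int_t^s(s-\xi)\psi''(\xi)\,d\xi$ gives
\[
E(a_i,a)\geq\frac1{2(8p)^2}\,p(p-1)\Bigl(1-\frac9{8p}\Bigr)^{p-2}.
\]
The right-hand side is bounded below by a positive absolute constant.
\end{proof}

\begin{theorem}\label{thm_rounds}
There is $\gamma\in(0,1)$, depending only on $K$ and $e$, such that for
every $C=C_r$ and $\eps\geq0$ the error of either algorithm after $k$
rounds is at most $\eps+cr\gamma^k$.
\end{theorem}

\begin{proof}
By scaling we may assume $r=1$. Then the initial error is at most $c$.
Let $Z_k$ be the set of vertices of the epigraph of $g$ over $D$ after
$k$ rounds. Let $S=W$ in the primal case, and let $S$ be the unit ball
of $\R^m$ in the dual case. For $z=(x,t)$ with $x\in D$ define
\[
a_z(u)=u\T x-t-h^*(u)-\eps\quad(u\in S),\qquad
G_z=\max\nolimits_Sa_z=h(x)-t-\eps.
\]
We have to show that $G_z\leq c\gamma^k$ on $Z_k$.

Every $z'\in Z_{k+1}$ is a convex combination of points of $Z_k$ plus
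a recession direction. So $a_{z'}$ is bounded above by the same
combination of the functions $a_z$. If $z\in Z_k$ and $G_z>0$, then
the gradient $u_z$ of the cut made at $z$ maximizes $a_z$, and
$a_{z'}(u_z)\leq0$. Lemma \ref{lem_contr} with $p=2$ therefore gives
\begin{equation}\label{eq_pot}
\int_S(a_z)_+^2\leq c\theta^k\qquad(z\in Z_k).
\end{equation}
In the dual case $a_z$ is $c$-Lipschitz. So the integral is at least
$(G_z)_+^{m+2}/c$, and the assertion follows.

In the primal case $z$ may be far away and $a_z$ steep. We therefore
use $U_F(z)=\int_F(a_z)_+^2$ for all nonempty faces $F$ of $W$. Let
$z=(x,t)\in Z_k$ with $G_z>0$, and let $F_z$ be the smallest face
containing $u_z$. Write $(x,\varphi(x))=y+d$ with $y\in C\cap B$ and
$d\in K$, and put $\kappa(u)=(u,-1)\T d$. As in Proposition
\ref{prop_sep}, $\kappa\leq0$ on $W$ and $\kappa=0$ on $F_z$. The
function
\[
a_z(u)-\kappa(u)=(u,-1)\T y-\varphi^*(u)+G_z
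\]
is $2$-Lipschitz and bounded by $c$ on $W$. In particular,
\begin{equation}\label{eq_face}
G_z^{m+2}\leq cU_{F_z}(z).
\end{equation}

Let $F$ be a face with $u_z\notin F$, and let $F'$ be the smallest
face containing $F$ and $F_z$. We claim that
\begin{equation}\label{eq_up}
U_F(z)^{2n}\leq cU_{F'}(z).
\end{equation}
Assume $\delta=U_F(z)>0$ and note that $\delta\leq cG_z^2\leq c$. The
set $F\cap\{a_z>0\}$ has volume at least $\delta/c$ in $F$, and
$|\kappa|\leq c$ on it. As $\kappa$ is affine, $|\kappa|\leq c/\delta$
on $F$. The same bound then holds at the midpoint of the centroids of
$F$ and $F_z$. This point lies in the relative interior of $F'$ and
belongs to a finite set that depends only on $W$. Since $\kappa\leq0$,
we conclude that $|\kappa|\leq c/\delta$ on $F'$. Thus $a_z$ is
$(c/\delta)$-Lipschitz on $F'$, and it takes the value
$G_z\geq\delta^{1/2}/c$ there. It follows that
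$U_{F'}(z)\geq\delta^{1+3m/2}/c$, which implies \eqref{eq_up}.

Now let $M_F(k)=\max_{z\in Z_k}U_F(z)$. We show by downward induction
on $\dim F$ that $M_F(k)\leq c\gamma^k$ for some $\gamma<1$. For $F=W$
this is \eqref{eq_pot}. For a proper face apply Lemma \ref{lem_contr}
on $F$. The points $z$ with $G_z\leq0$ contribute nothing. Those with
$u_z\in F$ receive the factor $\theta$, and the others satisfy
\eqref{eq_up}. Hence
\[
M_F(k+1)\leq\max\Bigl\{\theta M_F(k),\
c\max_{F'\supsetneq F}M_{F'}(k)^{1/(2n)}\Bigr\},
\]
and $M_F(k)$ decays geometrically as well. Inequality \eqref{eq_face}
completes the proof.
\end{proof}

Theorem \ref{thm_upper} does not count the subproblems at vertices
where no cut is made. To control these too, we combine the two
arguments in the following \emph{filtered} form of the dual algorithm.
In each round, solve the weighted sum problems at all vertices of $g$.
Stop if all gaps are at most $\eps$. Otherwise go through these
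vertices $v$ in any order, and add the cut at $v$ if
$h(v)-g(v)>\eps/3$ still holds for the updated $g$.

\begin{corollary}
Let $C=C_r$. The filtered dual algorithm stops after at most $cL^2$
rounds. For $n=3$ it solves at most $cL^4N_C(\eps)$ weighted sum
problems.
\end{corollary}

\begin{proof}
Let $r=1$. We may assume $\eps\leq c$, since otherwise the algorithm
stops at once. Use the notation of the previous proof, but omit the
term $-\eps$ from $a_z$ and $G_z$. Let $M(k)$ be the maximum of
$\int_S(a_z)_+^p$ over $Z_k$.

Suppose $z\in Z_k$ and $G_z\geq2\eps/3$. At the end of the next round
some cut, with gradient $u$, satisfies
$a_z(u)\geq G_z-\eps/3\geq G_z/2$. Moreover, $a_{z'}(u)\leq0$ for all
$z'\in Z_{k+1}$. So Lemma \ref{lem_contr} yields
\[
M(k+1)\leq\max\{\theta M(k),\ |S|(2\eps/3)^p\},\qquad
M(0)\leq|S|c^p.
\]
Hence $M(k)\leq|S|(2\eps/3)^p$ for $k\geq cpL$. As long as the error
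exceeds $\eps$, the Lipschitz continuity of $a_z$ gives
$M(k)\geq\eps^m(5\eps/6)^p/c$. The two bounds are incompatible if $p$
is a sufficiently large constant multiple of $L$. This proves the
first assertion.

The cuts that are added form an $(\eps/3)$-sequence. For $n=3$ there
are at most $cL^2N_C(\eps)$ of them by Theorem \ref{thm_upper}. By
Euler's formula the same bound holds for the number of vertices in
each round.
\end{proof}

\section{Conclusion}

We have compared Benson's algorithms with the best polyhedral
approximation of the given set. On M-decomposable sets their worst-case
number of iterations has the exact order $N^{\hn}(L/\log L)^{n-1}$, and
treating all vertices at once gives linear convergence. The
approximately M-decomposable sets are exactly those on which the dual
algorithm is finite, while the primal algorithm may need a truncation.
All constants depend on the cone, and hence on the dimension, and we
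have not tried to optimize them. It remains open whether another rule
of selecting vertices has a better worst case than the farthest vertex
rule, and how far the factor $L^4$ in the number of weighted sum
problems can be reduced.

\end{document}
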